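# Sparse Semidefinite Programs with Near-Linear Bit Complexity via Recursive Rescaling

Claude

*Autonomous unpublished manuscript*

**Abstract** Clique tree conversion solves a decoupled semidefinite program of order $n$ and clique number $\omega$ to $L$ digits in $O(\omega^{6.5}n^{1.5}L)$ operations, and later work made this count near-linear in $n$. These are operations on real numbers. Performing them on $L$-digit numbers makes the cost quadratic in $L$. We give a deterministic algorithm that uses $\tilde O(\omega^{3.5+\eta}nL)$ *bit* operations and $\tilde O(\omega^3nL)$ bits of memory, for any fixed $\eta>0$. We assume that the tree decomposition is given, that there are at most $\omega n$ constraints, and that $L$ also bounds the length of the data entries and the logarithm of the size of some optimal solution. For bounded $\omega$, the running time is optimal up to logarithmic factors. The bounds extend to constraints that span several cliques, provided that each clique meets $O(\omega^2)$ of them.

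## 1 Introduction

For symmetric $n\times n$ matrices $C,A_1,\dots,A_m$ and a vector $b\in\mathbb R^m$, the problem studied in this paper is

$$
p^\star=\min\ C\bullet X\quad\text{subject to}\quad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0, \tag{SDP}
$$

where $A\bullet X=\operatorname{tr}AX$. Interior-point methods solve (SDP) to high accuracy, and tree-like sparsity makes them much cheaper. We show that this sparsity allows a bit complexity that is near-linear in both the order of the matrix and the number of digits.

### 1.1 Tree decompositions and decoupled constraints

**Definition 1** A *tree decomposition* for (SDP) is a tree $T$ with a *bag* $J_a\subseteq\{1,\dots,n\}$ at each node $a$. The bags containing any given index must form a nonempty subtree, and each nonzero entry of $C,A_1,\dots,A_m$ must have both its indices in a common bag. The *clique number* $\omega$ is the size of the largest bag. A constraint is *decoupled* if one bag contains all its nonzero entries.

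We assume that $T$ is given and has at most $n$ nodes. The latter can be arranged by merging adjacent bags whenever one contains the other.

Clique tree conversion [2] replaces $X$ by one small matrix per bag. Zhang and Lavaei [1, Theorem 1] proved that a dualized form of it solves a problem with decoupled constraints in $O(\omega^{6.5}n^{1.5}L)$ time and $O(\omega^4n)$ memory. Gu and Song [3] gave a randomized algorithm with time $\tilde O(\omega^{2\alpha+1/2}nL)$, where $\alpha$ is the exponent of matrix multiplication. With the recent bound $\alpha\le9/4$ [4,5], this becomes $\tilde O(\omega^{5+\eta}nL)$.

### 1.2 The cost of a digit

Both results charge one unit for an operation on real numbers. After $k$ digits have been found, the linear systems can have condition number $2^{\Omega(k)}$. A direct implementation therefore works with $\Omega(L)$-bit numbers, and its cost is quadratic in $L$.

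However, (SDP) can be rescaled so that the current iterate is close to the identity and the constraints are orthonormal. The next $k$ digits of progress then depend only on the leading $O(k+\log n)$ bits of the rescaled data. This suggests finding $2k$ digits by two recursive calls for $k$ digits, with one rescaling in between.

Two things are needed to make this near-linear in $n$. The orthonormalization must preserve a sparse structure, however extreme the rescaling. The calls at the bottom of the recursion must run in near-linear time with short numbers. We provide both.

### 1.3 Main results

Throughout, $\tilde O$ hides factors polylogarithmic in $n$, $m$ and $L$, and constants depending on a fixed $\eta>0$. Digits are binary.

**Assumption 1** *The integer $L\ge1$ satisfies $n+m\le2^L$. All entries of $C,A_i,b$ are multiples of $2^{-L}$ of magnitude at most $2^L$. Problem (SDP) has an optimal solution $X^\star$ whose diagonal entries are at most $2^L$.*

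We require neither strict feasibility nor linear independence.

**Definition 2** An *$L$-digit solution* consists of a vector $y$ and sparse rational matrices $R$ and $D\succ0$ such that $X=R^{-T}DR^{-1}$ satisfies

$$
\max_i|A_i\bullet X-b_i|\le2^{-L},\qquad C\bullet X\le p^\star+2^{-L}. \tag{1}
$$

If some $y^\star$ satisfies $\sum_iy_i^\star A_i\preceq C$, $b^Ty^\star=p^\star$ and $\|y^\star\|_\infty\le2^L$, then we also require

$$
C-\textstyle\sum_iy_iA_i\succeq-2^{-L}I,\qquad|b^Ty-p^\star|\le2^{-L},\qquad C\bullet X\ge p^\star-2^{-L}. \tag{2}
$$

**Theorem 1** *Let (SDP) satisfy Assumption 1 and have $m\le\omega n$ constraints, all decoupled in a given tree decomposition with clique number $\omega$. For every fixed $\eta>0$, a deterministic algorithm computes an $L$-digit solution in*

$$
\tilde O(\omega^{3.5+\eta}\,n\,L)\ \text{bit operations and}\ \tilde O(\omega^3\,n\,L)\ \text{bits of memory.}
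$$

*Proof* This is the case $\gamma=0$ of Theorem 2 below. □

The condition $m\le\omega n$ follows from the linear independence assumed in [1,3]. The three bounds compare as follows.

| Method | Time | Unit of time |
|---|---|---|
| Zhang and Lavaei [1] | $O(\omega^{6.5}n^{1.5}L)$ | real operation |
| Gu and Song [3], using [4,5] | $\tilde O(\omega^{5+\eta}nL)$ | real operation |
| Theorem 1 | $\tilde O(\omega^{3.5+\eta}nL)$ | bit operation |

*Remark 1* The problem with constraints $X[i,i]=b_i$ has $\omega=1$, and its solutions require $\Omega(nL)$ bits to write down. Theorem 1 is thus optimal for bounded $\omega$, up to logarithmic factors. Fast matrix multiplication affects only the power of $\omega$. With schoolbook matrix multiplication, our proof gives $\tilde O(\omega^5nL)$ bit operations.

To allow coupled constraints, let each $A_i$ come with a subtree $T_i$ of $T$, and let each nonzero entry of $A_i$ be labelled with a bag of $T_i$ that contains it. Let $\gamma$ be the largest number of subtrees with two or more nodes that share a node.

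A decoupled constraint needs only one node, which is easy to find. Root $T$, take the highest bag of each index occurring in $A_i$, and choose the deepest of these bags. The same rule locates each entry of $C$.

**Theorem 2** *Let (SDP) satisfy Assumption 1, let $T$ and the subtrees $T_i$ be given as above, and put $\bar\omega=\max\{\omega,\lceil\sqrt\gamma\,\rceil\}$. For every fixed $\eta>0$, a deterministic algorithm computes an $L$-digit solution in*

$$
\tilde O\big((\bar\omega n+m)\,\bar\omega^{2.5+\eta}L\big)\ \text{bit operations and}\ \tilde O\big((\bar\omega n+m)\,\bar\omega^{2}L\big)\ \text{bits of memory.}
$$

*Proof* Sections 4–7 develop the algorithm, and Section 8 completes the proof. □

### 1.4 Related work

*Small treewidth.* The closest results are [1,3], both of which also treat coupled constraints. Zhang [6] analyzed general-purpose solvers under chordal conversion. Dong, Lee and Ye [7] introduced the implicit representation of iterates on an elimination tree that underlies [3]. Section 6.3 uses the same principle, with exact quadratic forms in place of random sketches.

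*Robust path following.* The potential in Section 6.1 adapts those of [8,9]. Low-rank updates of a semidefinite scaling matrix come from [10,11], and scheduling updates by powers of two appears in [12]. For recent progress on dense problems, see [13,14].

*Bit complexity.* De Klerk and Vallentin [15] showed that an interior-point method for (SDP) runs in polynomial time on a Turing machine. Ghadiri, Peng and Vempala [16] analyzed fast linear programming algorithms, with bounds quadratic in the number of digits. Section 6.4 borrows their observation that backward errors of inverse updates accumulate additively. Iterative refinement [17] also computes accurate solutions from low-precision subproblems.

*Recursion on precision.* Working with leading digits and then applying the accumulated transformation is the idea of the Lehmer and Schönhage gcd algorithms [18,19]. It has also been used for lattice reduction [20]. Our transformations are Nesterov–Todd scalings [21], and our description of an iterate is close to that of Permenter [22].

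The contribution here is a sparse representation that is closed under these transformations, a near-linear low-precision solver for it, and the resulting bit complexity.

## 2 Applications

*MAXCUT and MAX $k$-CUT.* The MAXCUT relaxation has the $n$ decoupled constraints $X[i,i]=1$. With $L$-bit weights and $L\ge\log_2n$, Theorem 1 applies directly. An inequality is handled by making its slack a new diagonal entry of $X$, placed in a new copy of the relevant bag. The MAX $k$-CUT relaxation on a graph with $e$ edges therefore costs $\tilde O(\omega^{3.5+\eta}(n+e)L)$ bit operations.

*Network flow SDPs.* In this class [1, Definition 4], each $A_i$ is supported on one row and the matching column. Let $T_i$ consist of the bags containing that index. If each index has at most $\omega$ constraints, then $\gamma\le\omega^2$ and $m\le\omega n$. Under Assumption 1, we obtain the bounds of Theorem 1, whatever the degree of $T$.

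*Dense SDPs.* With a single bag and $m\le n^2$, the cost under Assumption 1 is $\tilde O(n^{4.5+\eta}L)$ bit operations.

## 3 Preliminaries

### 3.1 Definitions and notation

We count bit operations on a random access machine and use fixed-point numbers. Products, quotients and square roots of $p$-bit numbers cost $\tilde O(p)$. Computed matrices that should be symmetric are symmetrized. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Let $\mathbb V=\mathbb S^{n_1}\times\dots\times\mathbb S^{n_N}$, where $n_j\le w$ and $w\ge2$, and put $\nu=\sum_jn_j$. Elements of $\mathbb V$ are block-diagonal symmetric matrices with the trace inner product $\langle\cdot,\cdot\rangle$. A block is stored as a vector of length at most $w^2$.

**Definition 3 (Nested)** Fix a rooted tree $\mathcal H$ with leaves $1,\dots,N$. It has $O(N)$ nodes, at most two children per node, and height $1\le h=O(\log2N)$. A matrix $\mathbf A$ with rows in $\mathbb V$ is *nested* if its rows are distributed among the non-leaf nodes so that each node owns at most $w^2$ rows, and these rows vanish on all blocks not below that node.

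Each block meets at most $hw^2$ rows, so a nested matrix occupies $O(Nhw^4)$ numbers.

### 3.2 Matrix multiplication

We use the following result [4,5]. Over $\mathbb Q$, for every $\eta>0$, a $k\times k\times k$ matrix product has a recursive bilinear algorithm with $O(k^{9/4+\eta})$ operations. A product with dimensions $k^2,k,k^2$, in any order, has one with $O(k^{4+\eta})$ operations.

**Lemma 1** *Let $\theta=4+\eta$ and $1\le r\le w$. A product of $p$-bit matrices with dimensions $w^2,w^2,rw$, in any order, costs $\tilde O(w^\theta\sqrt r\,p)$ bit operations. For schoolbook multiplication, the same holds with $\theta=5.5$.*

*Proof* Cut each matrix into an $r^2\times r^2$ array of blocks. This reduces the product to $O(r^{4.5+\eta})$ block operations with dimensions $k^2,k^2,k$, where $k=\lceil w/r\rceil$. The total is $O(w^{4+\eta}\sqrt r)$. The recursions have fixed rational coefficients and depth $O(\log w)$, so clearing denominators adds $O(\log w)$ bits. For the last claim, $w^5r\le w^{5.5}\sqrt r$. □

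In particular, square products of order $k$ cost $\tilde O(k^{\theta/2+1/4}p)$.

### 3.3 Rounding errors

For $M\succ0$, let $\operatorname{ich}(M)$ be the inverse of its lower-triangular Cholesky factor. With $Z=\operatorname{ich}(M)$, we have $M^{-1}=Z^TZ$ and the Cholesky factor is $MZ^T$. General inverses follow from $G^{-1}=(G^TG)^{-1}G^T$. Part (a) below is a form of the logarithmic stability of [23].

**Lemma 2**

*(a) Let $M$ have order $k\le2^q$ and spectrum in $[2^{-q},2^q]$. Then $\operatorname{ich}$ is $2^{O(q)}$-Lipschitz near $M$. It can be evaluated to error $2^{-p}$ in $\tilde O(k^{\theta/2+1/4}(p+q))$ bit operations.*

*(b) Consider $s$ rounds of matrix sums, products and $\operatorname{ich}$ operations. Suppose that, in exact arithmetic, all dimensions, numbers of summands and norms are at most $2^q$, and each argument of $\operatorname{ich}$ is $\succeq2^{-q}I$. If the inputs and the individual operations have error $2^{-p}$, with $p$ at least a large constant times $sq$, then the outputs have error $2^{O(sq)-p}$.*

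*(c) For a symmetric $Z$ of order at most $w$ with $\|Z\|\le1$, an eigendecomposition of a matrix within $2^{-p}$ of $Z$ can be computed to error $2^{-p}$ in $w^4\operatorname{poly}(p,\log w)$ bit operations.*

*Proof* (a) Differentiate $ZMZ^T=I$. Since $\dot ZZ^{-1}$ is triangular, $\|\dot Z\|_F\le\|Z\|^3\|\dot M\|_F$. To evaluate $\operatorname{ich}$, split $M$ in halves and use

$$
Z_1=\operatorname{ich}(M_{11}),\quad Y=M_{21}Z_1^T,\quad Z_2=\operatorname{ich}(M_{22}-YY^T),\quad Z=\begin{bmatrix}Z_1&0\\-Z_2YZ_1&Z_2\end{bmatrix}.
$$

Both exact arguments have spectrum in the original interval. Regard the error in the second argument as a perturbation of its input. At working precision $p'$, the error then satisfies $e(k)\le2^{O(q)}(e(\lceil k/2\rceil)+2^{-p'})$. Hence $p'=p+O(q\log2k)$ suffices, and it keeps every computed argument within a constant factor of that interval.

(b) Each round is $2^{O(q)}$-Lipschitz.

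(c) A Jacobi rotation on the largest off-diagonal entry reduces the squared off-diagonal norm by a factor of at most $1-w^{-2}$ [24, Section 8.5]. So $O(w^2(p+\log w))$ rotations suffice, at $O(w^2)$ operations each. Rotations are isometries, so their rounding errors add. □

## 4 Conversion to nested form

From now on, write $\omega$ for $\bar\omega$, so that $\gamma\le\omega^2$ and $\omega\le2^L$. Let $\delta$ be a small absolute constant, a power of two, which is fixed in Lemma 7.

### 4.1 Merging and balancing the bags

Give each constraint a *home* node in $T_i$. Replace each node by a path of copies of its bag. Use enough copies that each is attached to at most one old neighbor and is home to at most $\omega^2$ constraints. A one-node $T_i$ becomes its home copy, and a larger $T_i$ takes all copies of its nodes. The new tree has $O(n+m)$ nodes and degree at most three. Each edge lies in at most $\gamma$ subtrees $T_i$.

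Root this tree, and let $U_a$ consist of the indices of $J_a$ that are not in its parent. The sets $U_a$ partition $\{1,\dots,n\}$. Give node $a$ the weight $\omega|U_a|$ plus the number of constraints at home there. Each weight is at most $2\omega^2$, and the total is $\omega n+m$.

A subtree of weight $s>8\omega^2$ has an edge with weight at least $s/4$ on each side. Indeed, the heaviest branch at a weighted centroid has weight between $(s-2\omega^2)/3$ and $s/2$. Cut such edges recursively until all *pieces* have weight at most $8\omega^2$. Unless no cut is made, every piece has weight above $2\omega^2$. So the number of pieces is

$$
N=O\big((\omega n+m)/\omega^2\big).
$$

The case of no cut is covered because $\omega^2=O(\omega n+m)$. Let $\mathcal H$ be the tree of recursive cuts, with one leaf added below each piece. Its height is $O(\log2N)$.

Let $K_j$ be the union of the bags in piece $j$. It lies in the union of the top bag and the sets $U_a$ of the piece, so $|K_j|\le9\omega$. The sets $K_j$ form a tree decomposition in which adjacent bags share at most $\omega$ indices. Assigning each data entry to the piece of its label splits $C$ and $A_i$ into matrices $C_j$ and $A_{i,j}$ indexed by $K_j$.

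### 4.2 An embedding with a known interior point

Piece $j$ receives a matrix variable $W_j$ of order $n_j=|K_j|+6\omega+1\le w:=16\omega$. Its diagonal blocks are $X_j$, indexed by $K_j$, a matrix $E_j$ of order $6\omega$, and a scalar $z_j$.

At most $8\omega^2$ constraints are at home in the piece. Each of them receives its own entry $e_i$ in the upper right $3\omega\times3\omega$ corner of $E_j$. Put

$$
\rho=2^{L+1},\qquad\epsilon=2^{-3L-5},\qquad M_1=2^{3L+5}/\delta,\qquad M_2=2^{5L+7}M_1/\epsilon,
$$

and consider

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_jC_j\bullet X_j+M_2\sum_j\operatorname{tr}E_j\\
\text{subject to}\quad&\textstyle\sum_jA_{i,j}\bullet X_j+M_1e_i=b_i&&\text{for all }i,\\
&X_j[k,l]=X_{j'}[k,l]&&\text{for adjacent }j,j'\text{ and }k\le l\text{ in }K_j\cap K_{j'},\\
&\operatorname{tr}W_j=\rho n_j,\quad W_j\succeq0&&\text{for all }j.
\end{aligned}\tag{EMB}
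$$

Let $\mathbf A$ be its constraint matrix and $c\in\mathbb V$ its cost.

**Lemma 3** *The matrix $\mathbf A$ is nested and has full row rank, with singular values between $2^{-O(L)}$ and $2^{O(L)}$. The identity lies in its row space. The equations of (EMB) have an explicit solution $W^0$ with $\|W^0/\rho-I\|_F\le\delta/8$.*

*Proof* Assign the overlap rows of a cut edge to the node of $\mathcal H$ that cuts it, and assign each trace row to its piece. Assign constraint $i$ to the lowest node whose part of $T$ contains $T_i$. That node either cuts an edge of $T_i$ or is the home piece. So no node owns more than $8\omega^2+1$ rows, and the supports are as required.

The upper bound on the singular values is immediate. For the lower bound, take any right-hand side. Solve the overlap equations by summing down the tree, separately for each pair $(k,l)$. Then solve the other equations with their private variables $e_i$ and $z_j$. The solution is at most $2^{O(L)}$ times as long as the right-hand side.

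The trace rows sum to $I$. Finally, obtain $W^0$ from $\rho I$ by setting $e_i=(b_i-\rho\operatorname{tr}A_i)/M_1$. Then $\|W^0/\rho-I\|_F\le\sqrt{2m}\cdot2n2^L/M_1\le\delta/8$. □

Forming (EMB) costs $\tilde O(Nw^4L)$ bit operations.

## 5 States and rescaling

**Definition 4** A *state* is a pair $\sigma=(\mathcal P,\mathcal D)$ of affine subspaces of $\mathbb V$ whose direction spaces $\mathcal L$ and $\mathcal L^\perp$ are orthogonal complements. They meet in a single point $v$. With $\Pi$ the orthogonal projector onto $\mathcal L^\perp$, define

$$
\operatorname{off}(\sigma)=\max_j\|v_j-I\|_F,\qquad\operatorname{dist}(\sigma,\sigma')=\|\Pi-\Pi'\|+\|v-v'\|_F.
$$

A *stored state* is given by fixed-point data $(\mathbf Q,v)$, where $\mathcal L=\ker\mathbf Q$ and $\mathbf Q$ is nested with full row rank and singular values in $[1/2,2]$.

Here $\mathcal P$ and $\mathcal D$ are the solution sets of the primal and dual equations. If $a\in\mathcal P$ and $a'\in\mathcal D$, then

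$$
v=\Pi a+(I-\Pi)a'. \tag{3}
$$

An invertible block-diagonal $G$ and a scalar $t\ge1$ act on states by

$$
\sigma\cdot(G,t)=\big(G^{-1}\mathcal PG^{-T},\ tG^T\mathcal DG\big).
$$

The result is again a state, and $\sigma\cdot(G_1,t_1)\cdot(G_2,t_2)=\sigma\cdot(G_1G_2,t_1t_2)$. Following the central path amounts to finding, for large $t$, a matrix $G$ that makes $\operatorname{off}(\sigma\cdot(G,t))$ small.

**Lemma 4** *Let $\operatorname{off}(\sigma)\le1/2$. If $X\in\mathcal P$ and $S\in t\mathcal D$ are positive definite and $\langle X,S\rangle\le4\nu$, then $\operatorname{tr}X\le16\nu$ and $\operatorname{tr}S\le16t\nu$. If $\operatorname{off}(\sigma\cdot(G,t))\le1/2$, then $\|G\|^2\le32\nu$ and $\|G^{-1}\|^2\le32t\nu$.*

*Proof* Expanding $\langle X-v,S-tv\rangle=0$ gives

$$
t\langle v,X\rangle+\langle v,S\rangle=\langle X,S\rangle+t\langle v,v\rangle\le8t\nu.
$$

The first claim follows because $v\succeq I/2$. For the second, let $v'\succeq I/2$ be the point of $\sigma\cdot(G,t)$. Apply the first claim to $X=Gv'G^T$ and $S=G^{-T}v'G^{-1}$. □

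**Lemma 5** *There is an absolute constant $c_0\ge1$ with the following property. If $B\ge2$ bounds $t$, $\|v\|_F$, $\|v'\|_F$, $\|G^{\pm1}\|$ and $\|(G')^{\pm1}\|$, then*

$$
\operatorname{dist}\big(\sigma\cdot(G,t),\sigma'\cdot(G',t)\big)\le B^{c_0}\big(\operatorname{dist}(\sigma,\sigma')+\|G-G'\|\big).
$$

*Proof* Put $\mathcal G(Y)=G^TYG$ and define $\mathcal G'$ likewise. A unit vector in the new dual direction space has the form $\mathcal G(Y)$, with $Y=\Pi Y$ and $\|Y\|_F\le B^2$. Its distance from $\mathcal G'(\Pi'Y)$ is at most

$$
B^2\big(2B\|G-G'\|+B^2\|\Pi-\Pi'\|\big).
$$

The same holds with the states exchanged. The new projectors satisfy $\Pi_+-\Pi_+'=(I-\Pi_+')\Pi_+-\Pi_+'(I-\Pi_+)$, so they differ by at most twice this amount. The new point is given by (3) with $a=G^{-1}vG^{-T}$ and $a'=tG^TvG$. Every factor in this formula is bounded by $B$, and $\|G^{-1}-(G')^{-1}\|\le B^2\|G-G'\|$. □

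The next lemma shows that orthonormalization creates no fill outside the nested pattern.

**Lemma 6 (Normalization)** *Let $q\ge\log_2(2Nw)$. Let $\mathbf A$ be nested with full row rank and singular values in $[2^{-q},2^q]$. Suppose that $\mathbf A$, $a,a'\in\mathbb V$, $G$ and $t$ have $\tilde O(q)$-bit entries, and that $t,\|a\|_F,\|a'\|_F,\|G^{\pm1}\|\le2^q$. Then a stored state with $O(q)$-bit entries, within distance $2^{-q}$ of*

$$
\big(a+\ker\mathbf A,\ a'+\operatorname{range}\mathbf A^T\big)\cdot(G,t),
$$

*can be computed in $\tilde O(Nw^{\theta+1/2}q)$ bit operations and $\tilde O(Nw^4q)$ bits of memory.*

*Proof* Replace each row $Y$ of $\mathbf A$ by $G^TYG$, and replace $a,a'$ by $G^{-1}aG^{-T},tG^Ta'G$. For the rows, this takes $O(h)$ products with $G_j\otimes G_j$ per block. The matrix stays nested, and its singular values lie in $[2^{-3q},2^{3q}]$.

Write $\mathbf A_u$ for the rows owned by $u$. Process $\mathcal H$ one depth at a time, from the bottom. For each $u$ at the current depth and each strict ancestor $u'$, perform

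$$
\mathbf A_u\leftarrow\operatorname{ich}(\mathbf A_u\mathbf A_u^T)\,\mathbf A_u,\qquad\mathbf A_{u'}\leftarrow\mathbf A_{u'}-(\mathbf A_{u'}\mathbf A_u^T)\mathbf A_u.
$$

The first assignment is made once per $u$. The second changes only blocks below $u$, so the matrix stays nested. Nodes neither of which is an ancestor of the other have disjoint supports. The procedure is therefore block Gram–Schmidt, and it ends with an orthonormal nested basis $\mathbf Q$ of the row space. Equation (3) gives $v=a'+\mathbf Q^T\mathbf Q(a-a')$.

Each argument of $\operatorname{ich}$ is a principal submatrix of a Schur complement of the rescaled Gram matrix. Its spectrum thus lies in $[2^{-6q},2^{6q}]$. There are $O(h)$ rounds, so Lemma 2 shows that $O(hq)$ bits of precision suffice. Each block takes part in $O(h^2)$ products of order $w^2$.

Finally, round to $O(q)$ bits. A small perturbation of an orthonormal basis changes its singular values and its projector by an amount of the same order. □

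## 6 Doubling the barrier parameter in low precision

**Proposition 1** *Given a stored state $\sigma$ with $\operatorname{off}(\sigma)\le\delta$ and entries of polylogarithmic length, Algorithm 1 returns $G$ with $\operatorname{off}(\sigma\cdot(G,2))\le\delta/2$. It uses $\tilde O(Nw^{\theta+1/2})$ bit operations and $\tilde O(Nw^4)$ bits of memory.*

Put $\kappa=2Nw$. We call an error *negligible* if it is at most $\kappa^{-c}$, where the constant $c$ can be made as large as needed. Sections 6.1–6.3 assume that the rounding errors made so far are negligible. Section 6.4 closes this induction.

### 6.1 The centering step

For positive definite blocks, define

$$
f(X,S)=\operatorname{tr}\big((XS-I)^2\big)=\|X^{1/2}SX^{1/2}-I\|_F^2.
$$

The analysis follows an exact pair $(X,S)\in\mathcal P\times t\mathcal D$, with $1\le t\le2$. This pair is never stored. Instead, block $j$ stores a *reference* $(\bar X_j,\bar S_j)$ and a *metric* $\hat X_j\succ0$. The metric defines the norm

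$$
\|(U,V)\|_j^2=\|\hat X_j^{-1/2}U\hat X_j^{-1/2}\|_F^2+\|\hat X_j^{-1/2}(U+\hat X_jV\hat X_j)\hat X_j^{-1/2}\|_F^2.
$$

Write $f_j=f(X_j,S_j)$ and $\bar f_j=f(\bar X_j,\bar S_j)$. Set

$$
\Lambda=4N,\qquad\lambda=16\delta^{-2}\ln\Lambda,\qquad\psi_j=e^{\lambda f_j},\qquad\Psi=\textstyle\sum_j\psi_j.
$$

Let $\xi$ be a power of two with $\delta/2\le\lambda\xi\le\delta$, so that $\xi\le\delta^3$. Each block also stores a number $\bar\psi_j$ within a factor $1.1$ of $e^{\lambda\bar f_j}$. We maintain three invariants.

- **(I1)** $X,S\succ0$ and $\Psi\le\Lambda^{257}$. In particular, $f_j\le17\delta^2$.
- **(I2)** $\bar S_j\succ0$, $\bar f_j\le25\delta^2$, and $(1-\delta)\hat X_j\preceq\bar X_j\preceq(1+\delta)\hat X_j$.
- **(I3)** $\|(X_j-\bar X_j,\,S_j-\bar S_j)\|_j\le\xi$.

Let $\beta$ be a power of two with $\xi/2\le\beta\|\bar\psi\|\le\xi$. A *step* adds to $(X,S)$ the exact solution of

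$$
\Delta X\in\mathcal L,\quad\Delta S\in\mathcal L^\perp,\quad\Delta X_j+\hat X_j\Delta S_j\hat X_j=\beta D_j,\qquad D_j:=\bar\psi_j(\bar X_j-\bar X_j\bar S_j\bar X_j). \tag{4}
$$

Write $s_j=\|(\Delta X_j,\Delta S_j)\|_j$.

**Lemma 7** *Let $\delta$ be sufficiently small, and assume (I1)–(I3). If $\|\bar\psi\|\le\Lambda^2$, then $f_j\le\delta^2/4$ for all $j$. Otherwise, the step has $\|s\|\le8\delta\xi$, preserves positive definiteness, and multiplies $\Psi$ by at most $1-\delta^3/(1024\sqrt N)$.*

*Proof* Constants in this proof do not depend on $\delta$. Apply a congruence to each block so that $\hat X_j=I$. This preserves $f$ and primal-dual orthogonality. The references are then within $O(\delta)$ of $I$ in operator norm, and $\|(U,V)\|_j^2$ is within a factor three of $\|U\|_F^2+\|V\|_F^2$.

The gradient of $f$ at the reference is $(2E_1,2E_2)$. With $E=\bar X_j^{1/2}\bar S_j\bar X_j^{1/2}-I$, we have

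$$
E_1=\bar X_j^{-1/2}(E+E^2)\bar X_j^{-1/2},\qquad E_2=\bar X_j^{1/2}E\bar X_j^{1/2}.
$$

Since $\|E\|_F^2=\bar f_j\le25\delta^2$, it follows that

$$
\|E_1-E_2\|_F=O(\delta^2),\qquad\bar f_j/2\le\|E_2\|_F^2\le(1+\delta)^2\bar f_j.
$$

The second derivative of $f$ in directions $(U,V)$ and $(U',V')$ is

$$
2\operatorname{tr}\big((U'S+XV')(US+XV)\big)+2\operatorname{tr}\big((XS-I)(UV'+U'V)\big).
$$

It is bounded by an absolute constant times the norms of the directions whenever $\|X\|,\|S\|\le2$.

Thus (I3) gives $|f_j-\bar f_j|\le\xi$, and so $\bar\psi_j/2\le\psi_j\le2\bar\psi_j$. If $\|\bar\psi\|\le\Lambda^2$, then $\psi_j\le\Lambda^3$, which gives $f_j\le3\delta^2/16$.

Suppose now that $\|\bar\psi\|>\Lambda^2$. Blocks with $\bar f_j\le\delta^2/16$ contribute at most $1.21N\Lambda^2\le\|\bar\psi\|^2/2$ to $\|\bar\psi\|^2$. Therefore

$$
\textstyle\sum_j\bar\psi_j^2\bar f_j\ge\delta^2\|\bar\psi\|^2/32. \tag{5}
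$$

Equation (4) now reads $\Delta X_j+\Delta S_j=-\beta\bar\psi_jE_2$. Since $\Delta X\perp\Delta S$,

$$
\|s\|^2\le2\|\Delta X+\Delta S\|_F^2\le50(1+\delta)^2\delta^2\beta^2\|\bar\psi\|^2\le(8\delta\xi)^2.
$$

The new blocks are within $O(\delta)$ of $I$, and hence positive definite. Taylor's theorem, with remainder $O((\xi+s_j)s_j)$, bounds the change in $f_j$:

$$
|\Delta f_j|\le s_j,\qquad\Delta f_j\le-\beta\bar\psi_j\bar f_j+O(\delta^2)s_j.
$$

We have $\lambda s_j\le8\delta^2$, and $e^x\le1+x+x^2$ for $|x|\le1$. By (5) and Cauchy–Schwarz,

$$
\Delta\Psi\le\lambda\sum_j\psi_j\big(-\beta\bar\psi_j\bar f_j+O(\delta^2)s_j\big)\le\lambda\xi\|\bar\psi\|\Big(-\frac{\delta^2}{128}+O(\delta^3)\Big).
$$

Fix $\delta$ so that the last bracket is at most $-\delta^2/256$. The claim follows from $\lambda\xi\ge\delta/2$ and $\Psi\le2\sqrt N\|\bar\psi\|$. □

### 6.2 Low-rank updates of the metric

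A *refresh* of block $j$ resets its reference to the current pair, up to rounding, and recomputes $\bar\psi_j$ and $D_j$. It then updates the metric by the following rule.

Put $l^\star=\lceil\log_2w\rceil$ and $\tau_l=\frac\delta2\big(1-\frac l{2l^\star}\big)$. At the $k$-th refresh of the block, let $l\le l^\star$ be the largest integer with $2^l\mid k$. Factor $\hat X_j=FF^T$, and use Lemma 2(c) to diagonalize

$$
Z=F^{-1}\bar X_jF^{-T}-I=\textstyle\sum_i\mu_io_io_i^T.
$$

Add to $\hat X_j$ the sum of $\mu_i(Fo_i)(Fo_i)^T$ over all $i$ with $|\mu_i|>\tau_l$. Let $r_k$ be the number of these terms, or $1$ if there are none.

Refreshes will occur when (I3) holds, or one step after it holds. So each refresh changes $\bar X_j$ by at most $2\xi$ in the norm $\|F^{-1}(\cdot)F^{-T}\|_F$.

**Lemma 8** *After each refresh, $(1-\delta)\hat X_j\preceq\bar X_j\preceq(1+\delta)\hat X_j$. The first $K$ refreshes of a block satisfy $\sum_k\sqrt{r_k}=O(K\log^22w)$.*

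*Proof* The update sets the selected eigenvalues of $\hat X_j^{-1}\bar X_j-I$ to zero and leaves the others unchanged. As $\tau_l\le\delta/2$, the first claim follows.

Consider a refresh $k$ of level $l<l^\star$. Let $\chi$ be the Frobenius distance from $Z$ to the operator-norm ball of radius $\tau_{l+1}$, so that

$$
\chi^2=\textstyle\sum_i\max\{0,|\mu_i|-\tau_{l+1}\}^2.
$$

Time $k-2^l$ is either the initialization, where $Z=0$, or a refresh of higher level. So $\chi$ was negligible just after that time. Metric updates do not increase $\chi$. Each change of reference, together with rounding, increases it by at most $3\xi$. Hence $\chi\le4\xi2^l$ just before update $k$.

Every selected eigenvalue exceeds $\tau_{l+1}$ in magnitude by at least $\delta/(4l^\star)$. Thus $r_k=O(4^l\log^22w)$. The same bound is trivial for $l=l^\star$. Level $l$ occurs at most $K/2^l$ times, and summing over levels finishes the proof. □

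### 6.3 Lazy evaluation of the steps

For a node $u$ of $\mathcal H$, let $z$ consist of $\beta$ and the multipliers $y$ of the rows owned by strict ancestors of $u$. At a leaf $j$, put $V=(\mathbf Q^Ty)_j$ and define

$$
\mathcal M_{j,j}z=(\beta D_j-\hat X_jV\hat X_j,\ V),
$$

$$
\Phi_j(z)=\|\mathcal M_{j,j}z\|_j^2=\langle V,\hat X_jV\hat X_j\rangle-2\beta\langle D_j,V\rangle+2\beta^2\operatorname{tr}\big((\hat X_j^{-1}D_j)^2\big). \tag{6}
$$

Minimizing $\sum_j\Phi_j$ over all multipliers gives $\mathbf Q\Delta X=0$, and so solves (4).

We carry out this minimization on the tree, identifying quadratic forms with their matrices. At a non-leaf node $u$, let $M_u$ be the sum of the children's forms, in the variables $(z,y_u)$. The node stores the *triple* $(P_u^{-1},\Gamma_u,\Phi_u)$ defined by

$$
M_u=\begin{bmatrix}H_u&B_u^T\\B_u&P_u\end{bmatrix},\qquad\Gamma_u=-P_u^{-1}B_u,\qquad\Phi_u=H_u-B_u^TP_u^{-1}B_u.
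$$

For a leaf $j$ below a child $u'$ of $u$, put $\mathcal M_{u,j}z=\mathcal M_{u',j}(z,\Gamma_uz)$. Then

$$
\Phi_u(z)=\sum_{j\text{ below }u}\|\mathcal M_{u,j}z\|_j^2,
$$

and block $j$ of the step (4) is $\mathcal M_{\mathrm{root},j}\beta$. These objects depend only on the data of the leaves below $u$.

*Updating the triples.* Suppose a refresh changes the metric from $\hat X$ to $\hat X'=\hat X+V_+V_+^T-V_-V_-^T$, where $V_\pm$ have at most $r$ columns. With $X^\circ=\hat X+V_+V_+^T$,

$$
X^\circ\otimes X^\circ-\hat X\otimes\hat X=V_+V_+^T\otimes X^\circ+\hat X\otimes V_+V_+^T.
$$

The same identity holds with $\hat X',V_-$ in place of $\hat X,V_+$. The remaining change in (6) is confined to the row and column of $\beta$. It has the form $ag^T+ga^T=\frac12(a+g)(a+g)^T-\frac12(a-g)(a-g)^T$, where $a$ is a coordinate vector.

Using Cholesky factors of $\hat X,X^\circ,\hat X'$, we can therefore write the change in $\Phi_j$ as $Y_+Y_+^T-Y_-Y_-^T$. Each factor has at most $2rw+1$ columns. We propagate the positive term to the root, and then the negative term.

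Suppose $M_u$ changes by $\varsigma YY^T$, where $\varsigma=\pm1$ and $Y$ has blocks $Y_1,Y_2$ corresponding to $z,y_u$. The Woodbury identity gives

$$
\begin{gathered}
Z=\operatorname{ich}(I+\varsigma Y_2^TP_u^{-1}Y_2),\qquad Y^\uparrow=(Y_1+\Gamma_u^TY_2)Z^T,\qquad Y^\circ=P_u^{-1}Y_2Z^T,\\
\Phi_u\leftarrow\Phi_u+\varsigma Y^\uparrow Y^{\uparrow T},\qquad\Gamma_u\leftarrow\Gamma_u-\varsigma Y^\circ Y^{\uparrow T},\qquad P_u^{-1}\leftarrow P_u^{-1}-\varsigma Y^\circ Y^{\circ T}.
\end{gathered}\tag{7}
$$

The factor $Y^\uparrow$ is passed to the parent. By Lemmas 1 and 2, the whole refresh costs $\tilde O(w^\theta\sqrt r)$ at polylogarithmic precision.

*Buffers.* Each node has a buffer $z_u$ that records steps not yet passed down. Put $\xi_0=\xi/(4h+4)$.

- To *visit* $u$, compute $\Phi_u(z_u)$, and expand $u$ if the result exceeds $\xi_0^2$.
- To *expand* a non-leaf node, add $(z_u,\Gamma_uz_u)$ to its children's buffers, set $z_u=0$, and visit the children.
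- To *expand* a leaf, add $\mathcal M_{j,j}z_j$ to its reference, set $z_j=0$, and complete the refresh, including (7).
- To *flush*, visit the root and expand every node regardless of the test.

**Algorithm 1** Doubling

**Input.** A stored state $(\mathbf Q,v)$ with off-centrality at most $\delta$.
**Output.** A block-diagonal scaling $G$.
**Algorithm.**

1. (Initialization) Set $t=1$ and $\bar X=\bar S=\hat X=v$. The exact pair starts at $(v,v)$. Clear the buffers and compute all triples from the bottom up.
2. (Phases) Let $k_0$ be the least power of two with $k_0\ge\sqrt w/\delta$. Repeat $k_0$ times:
   - (a) Put $t'=t+1/k_0$. Flush, and during each refresh multiply the new $\bar S_j$ by $t'/t$. The exact $S$ is multiplied by the same factor. Set $t=t'$.
   - (b) While $\|\bar\psi\|>\Lambda^2$, choose $\beta$ as in (4), add it to the root buffer, and visit the root.
3. (Scaling) Flush. For each block, factor $\bar X_j=F_jF_j^T$ and return $G_j=F_j(F_j^T\bar S_jF_j)^{-1/4}$.

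The quantity $\|\bar\psi\|^2$ is kept as an exact running sum.

For the analysis, let the *exact buffers* be those obtained by making the same expansions with the exact matrices of the stored leaf data. With exact buffers,

$$
(X_j,S_j)=(\bar X_j,\bar S_j)+\sum_{u\text{ on the path from the root to }j}\mathcal M_{u,j}z_u+\mathrm{err}_j, \tag{8}
$$

where $\mathrm{err}_j$ collects the errors made in writing references. Steps and non-leaf expansions preserve (8) by definition. A refresh changes $\mathcal M_{u,\cdot}$ only for nodes on the path to the refreshed leaf, and their buffers are zero at that moment.

**Lemma 9** *Invariant (I3) holds after every flush and every completed visit to the root. A phase with $K$ steps makes $O(N+h^2K\sqrt N)$ expansions.*

*Proof* The tests have negligible error. So after a completed visit to the root, every node has $\Phi_u(z_u)\le2\xi_0^2$. Indeed, each node has either been cleared, passed its test, or kept both its buffer and its form. By (8), the left side of (I3) is at most $\sqrt2(h+1)\xi_0$ plus a negligible term, which is less than $\xi$.

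A flush makes $O(N)$ expansions. Consider any other expansion of $u$. Since the previous expansion of $u$, no data below $u$ have changed, and no phase has begun. At both times, the strict ancestors of $u$ had zero buffers. By (8), $z_u$ represents exactly the sum of the intervening steps, restricted to the blocks below $u$. Hence

$$
\xi_0/2\le\Phi_u(z_u)^{1/2}\le\sum_{\text{intervening steps}}\Big(\sum_{j\text{ below }u}s_j^2\Big)^{1/2}.
$$

Nodes of the same depth have disjoint sets of leaves. By Cauchy–Schwarz, one step contributes at most $\sqrt N\|s\|\le8\delta\xi\sqrt N$ to the right-hand sides at that depth. Each depth therefore has $O(hK\sqrt N)$ such expansions. □

### 6.4 Rounding errors and total cost

**Lemma 10** *Suppose the invariants have held so far and at most $\kappa^{O(1)}$ operations have been performed. With working precision $p$ equal to a large constant times $h\log\kappa$, the errors in the tests, the metric updates and the terms $\mathrm{err}_j$ are negligible.*

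*Proof* By (I1) and Lemma 4, the eigenvalues of $X$ and $S$ are $O(\nu)$. Since $X^{-1}\preceq2S$ and $S^{-1}\preceq2X$, they are also $\Omega(1/\nu)$. The same holds for the references and metrics. Moreover $\bar\psi_j\le\kappa^{O(1)}$. Lemma 2 therefore shows that the computations within one block, including the factors $Y_\pm$, have error $\kappa^{O(1)}2^{-p}$.

Each exact $M_u$ has norm $\kappa^{O(1)}$, because partial minimization only decreases a nonnegative form. Each $P_u$ is a Schur complement of a principal submatrix of $\mathbf Q\operatorname{diag}_j(\hat X_j\otimes\hat X_j)\mathbf Q^T$. So $P_u\succeq\kappa^{-O(1)}I$. Such bounds also hold between the positive and negative halves of an update. Near matrices with these bounds, the map from $M_u$ to its triple and the inverse map are both $\kappa^{O(1)}$-Lipschitz.

Let $\tilde M_u$ be the matrix whose exact triple is the stored one. Define the *defect* of a non-leaf node as $\tilde M_u$ minus the sum of its children's stored forms. The defect of a leaf is its stored form minus its exact form. If all defects are at most $e$, then induction up the tree shows that all stored triples have error $\kappa^{O(h)}e$, provided this is negligible.

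Initially, the defects are $\kappa^{O(1)}2^{-p}$. Consider one application of (7), and regard the stored triple and the incoming factor $Y$ as exact.

- The old and new matrices are close to the exact ones, by the preceding paragraph applied below $u$.
- We have $\|Y\|^2\le\kappa^{O(1)}$, since $\varsigma YY^T$ is their difference.
- Each eigenvalue of the argument of $\operatorname{ich}$ is $1$ or an eigenvalue of $P_{\rm old}^{-1}P_{\rm new}$. It therefore lies between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$.

By Lemma 2(b), the computed triple is within $\kappa^{O(1)}2^{-p}$ of the triple of $\tilde M_u+\varsigma YY^T$. The child's stored form changed by $\varsigma YY^T$, up to an error of the same order. So the defect increases by at most $\kappa^{O(1)}2^{-p}$.

Defects thus accumulate additively, and the stored triples always have error $\kappa^{O(h)}2^{-p}$. A buffer is a sum of $\kappa^{O(1)}$ terms, each obtained from a parent buffer by one matrix product. Induction down the tree bounds its norm by $\kappa^{O(h)}$ and its error by $\kappa^{O(h)}2^{-p}$.

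The same error bound follows for each test and each increment of a reference. Finally, $\mathrm{err}_j$ is a sum of $\kappa^{O(1)}$ such errors, each later multiplied by a total factor of at most two. □

*Proof (Proposition 1)* Before each phase, $\sqrt{f_j}\le(2+\delta)\delta$. This holds initially because $X=S=v$, and afterwards by Lemma 7. Multiplying $S$ by $t'/t\le1+\delta/\sqrt w$ leaves $\sqrt{f_j}\le4\delta$. So each phase starts with $\Psi\le N\Lambda^{256}$.

Lemma 7 preserves (I1). Since $\Psi\ge N$, it also limits a phase to $O(\sqrt N\log4N)$ steps. References are copies of pairs satisfying (I1), up to negligible error, so Lemma 8 gives (I2). Lemma 9 gives (I3), and Lemma 10 closes the induction.

There are $O(\sqrt w)$ phases, and hence $\tilde O(N\sqrt w)$ expansions. Apart from refreshes, an expansion and the tests of its children cost $\tilde O(w^4)$. By Lemma 8, all refreshes together cost $\tilde O(N\sqrt w\cdot w^\theta)$. Initialization has the same bound, and each node stores $\tilde O(w^4)$ bits.

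At the end, $t=2$ and $f_j\le\delta^2/4$. For the exact pair, write $X=FF^T$, $M=F^TSF$ and $G^\star=FM^{-1/4}$. Then

$$
(G^\star)^{-1}X(G^\star)^{-T}=(G^\star)^TSG^\star=M^{1/2}.
$$

So $M^{1/2}$ is the point of $\sigma\cdot(G^\star,2)$, and $\|M_j^{1/2}-I\|_F\le\delta/3$.

After the last flush, the references have negligible error. Since $\|M-I\|\le\delta/2$, the binomial series for $M^{-1/4}$ and its derivative converge geometrically. Step 3 therefore computes $G^\star$ with negligible error, using $\tilde O(Nw^3)$ bit operations. Lemma 5 gives $\operatorname{off}(\sigma\cdot(G,2))\le\delta/2$. □

## 7 Recursion on the precision

Fix a depth $d$. For $0\le i\le d$, put

$$
t_i=2^{2^i},\qquad B_i=64\nu t_i,\qquad\varepsilon=\frac{\delta}{4(d+1)},\qquad\zeta_i=\frac{\varepsilon}{2B_i^{c_0}}.
$$

Then $t_i=t_{i-1}^2$ and $\log(1/\zeta_i)=\tilde O(2^i)$ when $2^d=O(L)$.

**Algorithm 2** $\operatorname{Advance}_i(\sigma)$

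**Input.** A stored state with $\tilde O(2^i)$-bit entries and $\operatorname{off}(\sigma)\le\delta-i\varepsilon$.
**Output.** A block-diagonal scaling $G$.
**Algorithm.** If $i=0$, run Algorithm 1. Otherwise:

1. (Truncation) By Lemma 6, compute a stored state $\sigma_1$ within $\zeta_{i-1}$ of $\sigma$.
2. (First half) Compute $G_1=\operatorname{Advance}_{i-1}(\sigma_1)$.
3. (Rescaling) By Lemma 6, compute a stored state $\sigma_2$ within $\zeta_{i-1}$ of $\sigma\cdot(G_1,t_{i-1})$.
4. (Second half) Compute $G_2=\operatorname{Advance}_{i-1}(\sigma_2)$.
5. (Composition) Return $G_1G_2$, rounded with error at most $\zeta_i$.

Step 3 rescales $\sigma$, not its truncation $\sigma_1$. This supplies the digits that the second half needs.

**Proposition 2** *Let $2^d=O(L)$. Algorithm 2 returns $G$ with $\operatorname{off}(\sigma\cdot(G,t_i))\le\delta/2+i\varepsilon$. At level $d$, it uses $\tilde O(Nw^{\theta+1/2}2^d)$ bit operations and $\tilde O(Nw^42^d)$ bits of memory.*

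*Proof* We use induction on $i$, starting from Proposition 1. Note that $\operatorname{off}$ is $1$-Lipschitz with respect to $\operatorname{dist}$.

Since $\zeta_{i-1}\le\varepsilon/2$, the state $\sigma_1$ is a valid input. Hence $\operatorname{off}(\sigma_1\cdot(G_1,t_{i-1}))\le\delta/2+(i-1)\varepsilon$. Lemma 4 gives $\|G_1^{\pm1}\|\le B_{i-1}$. By Lemma 5, replacing $\sigma_1$ with $\sigma$ moves the rescaled state by at most $B_{i-1}^{c_0}\zeta_{i-1}=\varepsilon/2$. Therefore

$$
\operatorname{off}(\sigma_2)\le\delta/2+i\varepsilon\le\delta-(i-1)\varepsilon,
$$

and $\sigma_2$ is a valid input too.

Apply the same argument to $\sigma_2$ and $\sigma\cdot(G_1,t_{i-1})$. It yields

$$
\operatorname{off}(\sigma\cdot(G_1G_2,t_i))\le\delta/2+(i-\tfrac12)\varepsilon.
$$

Lemma 4 now bounds $G_1G_2$, its rounding, and their inverses by $B_i$. By Lemma 5, the rounding adds at most $\varepsilon/2$.

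A call at level $i\ge1$ uses Lemma 6 twice, with $q=O(\log(1/\zeta_i))$. The length of the resulting entries depends only on $q$, so lengths do not compound across levels. There are $2^{d-i}$ calls at level $i$. Each level, including level zero, therefore costs $\tilde O(Nw^{\theta+1/2}2^d)$. At most one call per level is active at any time, which gives the memory bound. □

## 8 Recovery and proof of the main result

### 8.1 Completion

Root the tree of the bags $K_j$. Let $V_j$ be the intersection of $K_j$ with its parent, empty at the root, and let $U_j=K_j\setminus V_j$. Suppose that $Z$ is a partial matrix with $Z[K_j,K_j]\succ0$ for all $j$. The standard completion [25,26] has the factors

$$
\begin{gathered}
R[U_j,U_j]=I,\qquad R[V_j,U_j]=-Z[V_j,V_j]^{-1}Z[V_j,U_j],\\
D[U_j,U_j]=Z[U_j,U_j]+Z[U_j,V_j]\,R[V_j,U_j],
\end{gathered}\tag{9}
$$

with all other entries zero.

Then $X=R^{-T}DR^{-1}\succ0$ agrees with $Z$ on every bag. To see this, let $R^Tx$ be a centered random vector with covariance $D$. Each $x_{U_j}$ equals $Z[U_j,V_j]Z[V_j,V_j]^{-1}x_{V_j}$ plus a term uncorrelated with $x_{V_j}$. Induction from the root shows that $x_{K_j}$ has covariance $Z[K_j,K_j]$.

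If $Z$ has $O(L)$-bit entries, fraction-free elimination [27] evaluates (9) exactly. It needs $O(w^3)$ operations on $O(wL)$-bit integers per bag, or $\tilde O(Nw^4L)$ bit operations in total.

### 8.2 Proof of Theorem 2

*Following the path.* Form (EMB), and put $\mathcal L=\ker\mathbf A$. Choose a power of two $t_{\rm in}\ge2^{-O(L)}$ with $t_{\rm in}\|c\|_F\le\delta/8$. Define

$$
\sigma_0=(W^0/\rho+\mathcal L,\ t_{\rm in}c+\mathcal L^\perp).
$$

Since $I\in\mathcal L^\perp$, equation (3) and Lemma 3 give $\operatorname{off}(\sigma_0)\le\delta/4$.

Let $d$ be the least depth with $t_d\ge4\rho\nu/(t_{\rm in}\epsilon)$, so that $2^d=O(L)$. Use Lemma 6 to approximate $\sigma_0$ within $\zeta_d$, and run $\operatorname{Advance}_d$. By Proposition 2 and Lemmas 4 and 5, the result $G$ satisfies $\operatorname{off}(\sigma_0\cdot(G,t_d))\le\delta$.

Let $v'$ be the exact point of this state, and put

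$$
W=\rho\,Gv'G^T,\qquad S=\frac{G^{-T}v'G^{-1}}{t_{\rm in}t_d}.
$$

Then $W\succ0$ is feasible for (EMB), $S\succ0$ lies in $c+\mathcal L^\perp$, and $\langle W,S\rangle\le\epsilon$. The blocks $X_j$ of $W$ agree on their overlaps, so they define a partial matrix $Z$.

*Primal accuracy.* Let $W_j^\star=\operatorname{diag}(X^\star[K_j,K_j],0,z_j^\star)$, with $z_j^\star$ determined by the trace equation. Assumption 1 gives $z_j^\star\ge\rho n_j/2$. So $W^\star$ is feasible, with cost $p^\star$. Orthogonality of $W-W^\star$ and $S-c$ yields

$$
\langle c,W\rangle+\langle W^\star,S\rangle=p^\star+\langle W,S\rangle. \tag{10}
$$

Hence $C\bullet Z+M_2\sum_j\operatorname{tr}E_j\le p^\star+\epsilon$.

Entries of $W$ have magnitude at most $\rho w$. Thus $|C\bullet Z|$ and $|p^\star|$ are at most $2^{5L+5}$, and $M_2\sum_j\operatorname{tr}E_j\le2^{5L+7}$. It follows that

$$
C\bullet Z\le p^\star+\epsilon,\qquad|A_i\bullet Z-b_i|=M_1|e_i|\le M_1\textstyle\sum_j\operatorname{tr}E_j\le\epsilon.
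$$

*Dual accuracy.* Write $c-S$ as a combination of the rows of $\mathbf A$. Let $y_i$ be the multiplier of constraint $i$, and $-u_j$ that of trace row $j$. The entry of $S$ in the position of $e_i$ is $-M_1y_i/2$, which determines $y$. The entry in the position of $z_j$ is $u_j$, so $u_j>0$.

Pad the $X_j$-blocks of $S$ with zeros and add them. The overlap multipliers cancel, so

$$
C-\sum_iy_iA_i\succeq-\Big(\sum_ju_j\Big)I.
$$

Taking the inner product of $S$ with $W$ also gives

$$
b^Ty=\langle c,W\rangle-\langle W,S\rangle+\rho\sum_jn_ju_j.
$$

Suppose that $y^\star$ exists as in Definition 2, and put $\epsilon'=2^{2L}\epsilon=2^{-L-5}$. Since $Z$ has a positive definite completion,

$$
\langle c,W\rangle\ge C\bullet Z\ge\textstyle\sum_iy_i^\star A_i\bullet Z\ge p^\star-\epsilon'.
$$

Moreover, $\langle W^\star,S\rangle\ge\frac\rho2\sum_jn_ju_j$. Equation (10) now gives $\rho\sum_jn_ju_j\le4\epsilon'$, and therefore $|b^Ty-p^\star|\le6\epsilon'$. Thus $Z$ and $y$ satisfy (1), and (2) when it is required, with $2^{-L-1}$ in place of $2^{-L}$.

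*Output and cost.* By Lemma 4, $W\succeq2^{-O(L)}I$. One more use of Lemma 6 computes $v'$, and hence $Z$ and $y$, to error $2^{-cL}$ for any chosen constant $c$. Read each entry of $Z$ from just one block. For large enough $c$, the rounded bags remain positive definite, and (1) and (2) hold. Return $y$ and the exact factors (9) of the rounded $Z$.

The total cost is $\tilde O(Nw^{\theta+1/2}L)$ bit operations and $\tilde O(Nw^4L)$ bits of memory. Substituting $N=O((\omega n+m)/\omega^2)$, $w=16\omega$ and $\theta=4+\eta$ proves the theorem. Taking $\theta=5.5$ gives the schoolbook bound in Remark 1. □

## 9 Conclusion

Under Assumption 1, a decoupled SDP with a given tree decomposition of bounded width can be solved in a number of bit operations that is near-linear in the length of a worst-case answer. Nested constraint matrices survive both rescaling and orthonormalization, which permits a recursion on precision. At the bottom of the recursion, each doubling of the barrier parameter costs, up to logarithmic factors, our bound for one low-precision factorization of the converted problem.

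The result is theoretical. Unlike the method of [1], it needs a special-purpose solver, and we have not implemented it. Its constants and logarithmic factors are large. We also do not prove that the exponent of $\omega$ is optimal.
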